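\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\title{On optimal bandwidth selection in mutual information estimation for mixed-pair random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
We consider the leave-one-out kernel estimator of the mutual information between a finitely valued random variable and a random vector, with a polynomially small floor inside the logarithms. We choose the bandwidth that makes the estimate largest. For normal and Student kernels, with scalar or matrix bandwidths, and for every joint distribution with positive asymptotic variance, the resulting mean squared error is asymptotically equal to that of the best deterministic bandwidth. The estimator also satisfies the root-$N$ central limit theorem whenever some choice of bandwidth does. No smoothness, tail or moment condition is needed. This answers a question of Beknazaryan, Dang and Sang. For Student kernels with a scalar bandwidth and a bounded vector with a density, we also find the limit law under independence, where the rate is $1/N$.

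\section{Introduction}

Let $X$ take values in $\{0,1,\dots,m\}$, $m\ge1$, with $p_i=\PP(X=i)>0$. Let $Y$ be a random vector in $\R^d$ with law $P_Y$, and put $\eta_i(y)=\PP(X=i\mid Y=y)$. The entropy and the conditional entropy of $X$ are
$$H(X)=-\E\log p_X,\qquad H(X|Y)=-\E\log\eta_X(Y).$$
Their difference is the mutual information
\begin{equation}\label{MI}
I=I(X,Y)=\E\log\frac{\eta_X(Y)}{p_X}.
\end{equation}
When $Y$ has a density, $(X,Y)$ is called a mixed-pair \cite{Nair}. We write $\sigma^2$ for the variance of the logarithm in (\ref{MI}) and call it the asymptotic variance. It is always finite.

In \cite{BDS}, Beknazaryan, Dang and Sang estimated $I$ from $N$ observations by means of leave-one-out kernel density estimators. They obtained
\begin{equation}\label{clt}
\sqrt N(\hat I-I)\to N(0,\sigma^2)
\end{equation}
for $d=1,2,3$, a heavy-tailed kernel and a deterministic bandwidth, when the conditional densities have power tails with exponents above $7/3$, $6$ and $15$ respectively. In their simulations the bandwidth had to be changed by a factor of $24$ from one distribution to another. They left open the problem of selecting it, for instance so as to minimize the mean squared error.

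We solve this problem with no regularity condition on the distribution. The rule is to take the bandwidth $\hat h$ at which the estimate $\hat I_h$ is largest. It works because the error caused by smoothing has a sign. After a small floor is put inside the logarithms, Theorem \ref{thm1} gives, for every distribution and for all bandwidths at once,
$$\hat I_h=\bar I-R_N(h)+O_P\Big(\sqrt{\varepsilon_NR_N(h)}+\varepsilon_N\Big),\qquad \varepsilon_N\asymp\frac{(\log N)^6}{N}.$$
Here $\bar I$ is a sample mean that does not involve $h$, and $R_N(h)\ge0$ is a deterministic Kullback--Leibler risk. The result holds for a class of positive kernel families that includes normal and Student kernels with arbitrary bandwidth matrices. In Theorem \ref{thm2} we deduce that, whenever $\sigma>0$,
$$\frac{\E(\hat I_{\hat h}-I)^2}{\inf_h\E(\hat I_h-I)^2}\to1,$$
and that (\ref{clt}) holds for $\hat h$ if and only if it holds for some choice of bandwidth.

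Two further theorems concern the Student kernels used in \cite{BDS}, with a scalar bandwidth, when $Y$ has a density. If $0<I<H(X)$, then $\hat h$ asymptotically minimizes $R_N$ (Theorem \ref{thm3}). If $I=0$ and $Y$ is bounded, then $2N\hat I_{\hat h}$ converges in law to the supremum of a Gaussian chaos process with a drift (Theorem \ref{thm4}). For independent variables, \cite{BDS} gives only the order $o(N^{-1/2})$.

Other estimators for mixed-pairs include the nearest neighbor estimators of \cite{Ross}, \cite{Gao} and the ensemble estimator of \cite{Moon}. Efficient estimation of two-sample functionals is treated in \cite{BS}, and minimax entropy estimation in \cite{HJWW}. The rates in these papers are proved over smoothness classes, whereas we compare with the best bandwidth for each individual distribution.

The idea of optimizing a leave-one-out estimate over its own bandwidth is not new. See Hall and Morton \cite{HM} for entropy, Zeng, Xia and Tong \cite{ZXT} for the mutual information of continuous variables, and \cite{NCA} for metric learning. It is a form of likelihood cross-validation, whose behavior in density estimation depends delicately on the tails of the density and of the kernel \cite{Hall}. For squared loss, asymptotic optimality of cross-validation goes back to \cite{Stone84} and \cite{HaM}. The distribution-free leave-one-out bounds in \cite[Chapter 8]{GKKW} and \cite{Azadkia} have remainders of order $\sqrt{\log N/N}$ for polynomially many candidates, which exceeds the whole error in (\ref{clt}). Conn and Li \cite{CL} obtained a remainder of order $\log N/N$ for $K$-fold selection of a bandwidth matrix, but their argument needs large validation folds. These bounds concern squared loss. Our loss is logarithmic, and the probabilities $\eta_i$ may vanish.

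\section{Main results}

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent copies of $(X,Y)$, $N\ge2$. The law of $Y$ is arbitrary unless stated otherwise. We write $\theta$ for a general smoothing parameter.

\begin{definition} (Regular family). A family $\{K_\theta:\theta\in\Theta\}$ of strictly positive measurable functions on $\R^d\times\R^d$ is regular with index $v\ge1$ if the following hold.

(a) For each $\theta$ there is a measurable $T=T_\theta:\R^d\to\R^d$ such that $K_\theta(y,z)\ge K_\theta(y,z')$ whenever $|Ty-Tz|\le|Ty-Tz'|$.

(b) The sets $\{(y,z,z',\tau):0<\tau\le1,\ K_\theta(y,z)>\tau K_\theta(y,z')\}$, $\theta\in\Theta$, form a class of Vapnik--Chervonenkis dimension at most $v$.
\end{definition}

The main examples are the normal and Student kernels
$$\exp(-|A(y-z)|^2),\qquad (1+|A(y-z)|^2)^{-\gamma},$$
where $\gamma>d/2$ is fixed and $\theta=A$ ranges over any set of $d\times d$ matrices. A scalar bandwidth $h$ corresponds to $A=h^{-1}\mathrm{Id}$. The inequality in (b) can be written as an affine inequality in $A^\intercal A$, so one may take $v=d(d+1)/2+1$. To avoid questions of measurability we take $\Theta$ countable. In all our examples the kernel is continuous in $\theta$, so passing to a countable dense subset changes no supremum or infimum.

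For $j\ne k$ put
$$w_{kj}=\frac{K_\theta(Y_k,Y_j)}{\sum_{l\ne k}K_\theta(Y_k,Y_l)},\qquad \hat\eta_{ki}=\sum_{j\ne k}w_{kj}\ind(X_j=i),\qquad \eta_{ki}=\eta_i(Y_k).$$
A superscript $0$ refers to the constant kernel. After cancellation of the normalizing factors, the estimator of \cite{BDS} is $N^{-1}\sum_k\log(\hat\eta_{kX_k}/\hat\eta^0_{kX_k})$. It is undefined when a label occurs exactly once, so some modification is needed before it has a mean squared error. We fix any $b\ge2$, put $\delta=N^{-b}$, and define
\begin{equation}\label{est}
q_{ki}=\delta+(1-\delta)\hat\eta_{ki},\qquad
\hat I_\theta=\frac1N\sum_{k=1}^N\log\frac{q_{kX_k}}{q^0_{kX_k}},\qquad
\bar I=\frac1N\sum_{k=1}^N\log\frac{\eta_{kX_k}}{p_{X_k}}.
\end{equation}
The effect of the floor $\delta$ is discussed in Section 3. Finally let
$$R_N(\theta)=\E\sum_{i=0}^m\varphi(\eta_{1i},q_{1i}),\qquad \varphi(a,q)=a\log(a/q)-a+q\ge0.$$

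\begin{theorem}\label{thm1}
Let $\{K_\theta\}$ be regular with index $v$. There is a constant $C=C(d,m,b)$ such that, for every distribution of $(X,Y)$, every $N\ge2$ and every $t\ge0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{expansion}
|\hat I_\theta-\bar I+R_N(\theta)|\le\sqrt{\varepsilon R_N(\theta)}+\varepsilon\qquad\text{for all }\theta\in\Theta,
\end{equation}
where $\varepsilon=C(v\log N+t)(\log N)^5/N$.
\end{theorem}
\begin{proof}
Put $n=2N$ and $L=\lceil30\log n\rceil$. In this proof, $C$ depends only on $d,m,b$. By considering the ratio $a/q$, one checks that for $0\le a\le1$ and $\delta\le q\le1$,
\begin{equation}\label{elem}
(\sqrt a-\sqrt q)^2\le\varphi(a,q)\le CL(\sqrt a-\sqrt q)^2,\qquad a\log^2(a/q)\le CL\varphi(a,q).
\end{equation}
In Steps 1--4 the kernel is fixed, and each of $n$ observations is present with probability $1/2$. Step 5 returns to the original sample.

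\step{Step 1. A concentration inequality.}
Let $\xi_1,\dots,\xi_n$ be independent, each equal to a symbol $\partial$ with probability $1/2$. We call $j$ absent if $\xi_j=\partial$. For a bounded function $f$ of $\xi$, let $D_jf$ be $f$ minus its value after $\xi_j$ is replaced by $\partial$, and let $D_J=\prod_{j\in J}D_j$. Let $f=\sum_Sf_S$ be the orthogonal Hoeffding decomposition, and put
$$\|f\|_*^2=\sum_S2^{|S|}\E f_S^2.$$
In one variable, $\E(f-f(\partial))^2=\var f+(\E f-f(\partial))^2\le2\var f$. Thus $D_j$ has norm at most $\sqrt2$ on $L^2$, and it annihilates $f_S$ if $j\notin S$. This gives the first of the inequalities
\begin{equation}\label{hoeff}
\E(D_Jf)^2\le2^{|J|}\sum_{S\supset J}\E f_S^2,\qquad
\sum_S|S|\,\E f_S^2\le L\big(\E f^2+n^{-20}\|f\|_*^2\big).
\end{equation}
The second follows by splitting the sum at $|S|=L$, since $2^{-L}\le n^{-20}$.

Suppose that a bounded function $F$ satisfies, for some $c\ge1$, all $j$ and $r$, and all values of $\xi$,
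\begin{equation}\label{cond}
\sum_{J\ni j,\ |J|=r}|D_JF|\le cr,\qquad \|F\|_*\le cn^3.
\end{equation}
We claim that
\begin{equation}\label{bern}
\PP\Big(|F-\E F|>C\sqrt{tL(\var F+c^2)}+CcLt\Big)\le2e^{-t}.
\end{equation}
We follow the method of self-bounding variance proxies \cite{BLM}, \cite{Maurer}, with a proxy that contains differences of all orders. Write $a_J=D_JF$, where $J$ is always nonempty, and let
$$G=c^2+\sum_JL^{1-|J|}a_J^2.$$
By (\ref{hoeff}), and again splitting at $|S|=L$,
\begin{equation}\label{EG}
\E G\le c^2+L\sum_{S\ne\emptyset}(1+2/L)^{|S|}\E F_S^2\le CL(\var F+c^2).
\end{equation}
Deleting $l$ turns $a_J$ into $0$ if $l\in J$, and into $a_J-a_{J\cup l}$ otherwise. Hence $|D_lG|\le A_l+2B_l$, where
$$A_l=\sum_{J\ni l}\min(1,L^{2-|J|})a_J^2,\qquad B_l=\sum_{J\not\ni l}L^{1-|J|}|a_Ja_{J\cup l}|.$$
By (\ref{cond}), both are at most $Cc^2$. The Cauchy--Schwarz inequality and (\ref{cond}) also give
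$$B_l^2\le Cc\sum_{J\not\ni l}L^{1-|J|}a_J^2|a_{J\cup l}|,\qquad \sum_{l\notin J}|a_{J\cup l}|\le c(|J|+1).$$
Therefore $\sum_l(D_lG)^2\le Cc^2L\sum_J|J|L^{1-|J|}a_J^2$. The sets with $|J|>L$ contribute at most $\sum_{r>L}nc^2r^2L^{1-r}\le Cc^2$ to the last sum. So for some $\beta=Cc^2L^2\ge c^2$,
$$\sum_l(D_lG)^2\le\beta G,\qquad |D_lG|\le\beta.$$

Write $\Ent Z=\E Z\log Z-\E Z\log\E Z$. The modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM} states that
$$\Ent e^{\lambda f}\le\sum_j\E\big[e^{\lambda f}\phi(-\lambda D_jf)\big],\qquad \lambda\in\R,\quad \phi(x)=e^x-x-1.$$
Note that $\phi(x)\le x^2$ for $|x|\le1$. For $\psi(\lambda)=\log\E e^{\lambda G}$ and $0<\lambda\le1/(2\beta)$ we obtain $(\psi/\lambda)'\le\beta\psi'$. Integration gives $\psi(1/(2\beta))\le\E G/\beta$.

Now let $|\lambda|\le1/(2\sqrt\beta)$. We have $|D_jF|\le c$ and $\sum_j(D_jF)^2\le G$. The same inequality, followed by the duality bound $\E WZ\le\Ent Z+\E Z\log\E e^W$ with $W=G/(2\beta)$, gives
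$$\Ent e^{\lambda F}\le\lambda^2\E Ge^{\lambda F}\le2\beta\lambda^2\Ent e^{\lambda F}+2\lambda^2\,\E G\,\E e^{\lambda F}.$$
Thus $\Ent e^{\lambda F}\le4\lambda^2\,\E G\,\E e^{\lambda F}$, and integration yields $\log\E e^{\lambda(F-\E F)}\le4\lambda^2\E G$. Chernoff's bound and (\ref{EG}) prove (\ref{bern}).

\step{Step 2. A representation by exponential clocks.}
Now let each present $\xi_k$ be a pair $(X_k,Y_k)$. The law of $Y_k$ is arbitrary and may depend on $k$, and $\PP(X_k=i\mid Y_k)=\eta_i(Y_k)$. The estimates are computed from the present observations. Every quantity attached to an absent $k$, such as $\log q_{ki}$, is set to zero. If $k$ is the only present index, we put $\hat\eta_{ki}=\ind(i=0)$.

For present $k$ and $0<s\le1$, let $g=g_{ki}(s)=\hat\eta_{ki}/\{\hat\eta_{ki}+s(1-\hat\eta_{ki})\}$. Direct integration gives
\begin{equation}\label{mix}
-\log q_{ki}=\int_\delta^1\frac{1-g_{ki}(s)}{s}\,ds,\qquad
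\sqrt{\hat\eta_{ki}}=\frac1\pi\int_0^1\frac{g_{ki}(s)}{\sqrt{s(1-s)}}\,ds.
\end{equation}
For present $j\ne k$ let
$$\rho_{kji}=1+\#\{l\ne j,k:\ l\text{ is present},\ X_l=i,\ |TY_l-TY_k|\le|TY_j-TY_k|\}.$$
We claim that, with sums over sets $J$ not containing $k$ and for all $r\ge1$,
\begin{equation}\label{race}
\sum_{|J|=r}|D_Jg|\le1,\qquad \sum_{J\ni j,\ |J|=r}|D_Jg|\le\frac r{\rho_{kji}},\qquad \|g\|_*\le2n.
\end{equation}

Give each present $l\ne k$ an independent exponential clock. Its rate $\lambda_l$ is $K_\theta(Y_k,Y_l)$ if $X_l=i$, and $sK_\theta(Y_k,Y_l)$ otherwise. Then $g$ is the probability that the first clock to ring has label $i$. Let $l_1,l_2,\dots$ be the order of ringing, let $x_r=\ind(X_{l_r}=i)$, and append $\ind(i=0)$ to the sequence $(x_r)$. After a set $B$ is deleted, the first remaining term of this sequence is
$$x_1+\sum_{r\ge1}(x_{r+1}-x_r)\ind(\{l_1,\dots,l_r\}\subset B).$$
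It follows that $|D_Jg|$ is at most the probability that the first $|J|$ clocks form the set $J$. This proves the first bound in (\ref{race}). It also bounds the second sum by the probability that $j$ is among the first $r$ clocks. At least $\rho_{kji}-1$ other clocks have rate at least $\lambda_j$. Slowing these to the rate $\lambda_j$ and removing the rest can only increase that probability, which is then at most $r/\rho_{kji}$ by symmetry.

For the third bound, a $[0,1]$-valued variable with mean $\alpha$ has variance at most $\alpha(1-\alpha)$, and $\alpha^2+2\alpha(1-\alpha)\le1$. So a product of $[0,1]$-valued functions of separate coordinates has $\|\cdot\|_*\le1$. If a function is such a product for all fixed values of $\xi_j$ and $\xi_k$, then $\|\cdot\|_*\le2$, because $2^{|S|}\le4\cdot2^{|S\setminus\{j,k\}|}$. With $\lambda_l=0$ for absent $l$, the probability that $j$ rings first is
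$$\int_0^\infty e^{-u}\prod_{l\ne j,k}e^{-u\lambda_l/\lambda_j}\,du,$$
an average of functions of this kind. So $g$ is a sum of $n-1$ such averages, and of one more product for the case that $k$ is alone. This proves (\ref{race}). The argument also applies with $i=X_k$.

\step{Step 3. The influence of one observation.}
With $j$ and $k\ne j$ running over present indices, we claim that
\begin{equation}\label{cone}
\max_j\sum_k\frac1{\rho_{kjX_k}}\le CL,\qquad
\PP\Big(\max_j\sum_{k,i}\frac{\eta_{ki}}{\rho_{kji}}>CL\Big)\le n^{-10}.
\end{equation}
We use Stone's cone argument \cite{Stone77}. Partition $\R^d$ into a bounded number of cones with apex $TY_j$ and angular diameter at most $\pi/3$. List the points $TY_k$ in one cone by increasing distance from the apex, with indices $k_1,k_2,\dots$. Every earlier point is at least as close to $TY_{k_r}$ as the apex is. Hence $\rho_{k_rji}\ge1+N_{r-1}$, where $N_r$ counts the label $i$ among the first $r$ points. The numbers $z_r=\ind(X_{k_r}=i)/(1+N_{r-1})$ have sum at most $1+\log n$. Summing over cones and labels gives the first bound.

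Condition on the set of present indices and on their $Y$'s. Given the earlier labels, $z_r$ has mean $\bar z_r=\eta_{k_ri}/(1+N_{r-1})$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E\exp\sum_r(\bar z_r/2-z_r)\le1$, and so $\E\exp(\sum_r\bar z_r/2)\le en$. Markov's inequality and a union bound give the second part of (\ref{cone}).

\step{Step 4. The variance is controlled by the risk.}
Put
$$\ell_k=\log\frac{\eta_{kX_k}\vee\delta}{q_{kX_k}},\qquad F=\sum_k\ell_k,\qquad \kappa_k=\sum_i\varphi(\eta_{ki},q_{ki}),\qquad \mu=\sum_k\E\kappa_k.$$
We have $|\ell_k|\le CL$ and $D_J\ell_k=D_{J\setminus k}\ell_k$. By (\ref{mix}) and (\ref{race}), the contribution of $\ell_k$ to the sum in (\ref{cond}) is at most $CL$ if $k=j$, and at most $CLr/\rho_{kjX_k}$ otherwise. Also $\|\ell_k\|_*\le CnL$. By (\ref{cone}), condition (\ref{cond}) holds with $c=CL^2$. We now show that
\begin{equation}\label{var}
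|\E F-\mu|\le C,\qquad \var F\le CL^4(\mu+1).
\end{equation}

Let $Q_k$ denote conditional expectation over the label $X_k$ only. Since $\sum_iq_{ki}=1+m\delta$, we have
\begin{equation}\label{Qk}
|Q_k\ell_k-\kappa_k|\le(m+1)\delta.
\end{equation}
This gives the first bound in (\ref{var}). The orthogonal projection $1-Q_k$ commutes with the maps $f\mapsto f_S$ and annihilates $f_S$ when $k\notin S$. So at most $|S|$ indices $k$ contribute to the $S$-component of $\sum_k(1-Q_k)\ell_k$. By (\ref{elem}), $\E\ell_k^2\le CL\,\E\kappa_k$. Hence (\ref{hoeff}) gives
$$\E\Big(\sum_k(1-Q_k)\ell_k\Big)^2\le\sum_k\sum_S|S|\,\E(\ell_k)_S^2\le CL^2(\mu+1).$$
It remains to bound the variance of $\sum_k\kappa_k$. By the Efron--Stein inequality it is at most
$$2\sum_j\E\kappa_j^2+2\sum_j\E\Big(\sum_{k\ne j}|D_j\kappa_k|\Big)^2.$$
The first term is at most $CL\mu$. For the second, write $D_j\varphi(\eta_{ki},q_{ki})$ as the integral of $(\sqrt u+\sqrt{\eta_{ki}})(\sqrt u-\sqrt{\eta_{ki}})/u$ between the two values of $q_{ki}$. The Cauchy--Schwarz inequality, together with $|D_j\sqrt{q_{ki}}|\le|D_j\sqrt{\hat\eta_{ki}}|$, gives $(\sum_{k\ne j}|D_j\kappa_k|)^2\le4U_jV_j$, where
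\begin{align*}
U_j&=\sum_{k\ne j}\sum_i\big(|D_jq_{ki}|+\eta_{ki}|D_j\log q_{ki}|\big),\\
V_j&=\sum_{k\ne j}\sum_i|D_j\log q_{ki}|\Big\{\varphi(\eta_{ki},q_{ki})+\big(D_j\sqrt{\hat\eta_{ki}}\big)^2\Big\}.
\end{align*}
We have $|D_jq_{ki}|\le w_{kj}\le1/\rho_{kjX_k}$ and $|D_j\log q_{ki}|\le CL/\rho_{kji}$. By (\ref{cone}), $\max_jU_j\le CL^2$ outside an event of probability $n^{-10}$. That event contributes at most $C$, because $\sum_jU_jV_j\le Cn^3L^3$ always.

Next apply (\ref{hoeff}) to $f=\sqrt{\hat\eta_{ki}}-\sqrt{\eta_{ki}}$. Here $f^2\le2\kappa_k+2\delta$ by (\ref{elem}), and $\|f\|_*\le Cn$ by (\ref{mix}) and (\ref{race}). We obtain
$$\sum_{k,i}\sum_{j\ne k}\E\big(D_j\sqrt{\hat\eta_{ki}}\big)^2\le CL(\mu+1).$$
Since $\sum_{j\ne k}|D_j\log q_{ki}|\le CL$, it follows that $\E\sum_jV_j\le CL^2(\mu+1)$. This proves (\ref{var}). With (\ref{bern}) we conclude that, for $t\ge1$ and $u=CtL^5$,
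\begin{equation}\label{single}
\PP\big(|F-\mu|>\sqrt{u\mu}+u\big)\le2e^{-t}.
\end{equation}

\step{Step 5. Uniformity in $\theta$.}
Take $n$ independent copies of $(X,Y)$ and a uniformly random subset $B$ of $\{1,\dots,n\}$. Let $F_\theta(B)$ be the statistic $F$ with present set $B$. The event $|B|=N$ has probability at least $1/(n+1)$. Given this event, $F_\theta(B)$ and $F_\theta(B^c)$ are the statistics $F_\theta$ and $F'_\theta$ of two independent samples of size $N$.

First fix $\theta$. Then (\ref{single}) holds for $F'_\theta$ with right side $2(n+1)e^{-t}$, so that $\E|F'_\theta-\mu|\le C(\sqrt{L^6\mu}+L^6)$. By (\ref{Qk}), $|\E F'_\theta-NR_N(\theta)|\le C$. Hence $\mu\le C(NR_N(\theta)+L^6)$, and with probability at least $1/2$,
\begin{equation}\label{ghost}
|F'_\theta-NR_N(\theta)|\le C\Big(\sqrt{L^6NR_N(\theta)}+L^6\Big).
\end{equation}

Next fix $Y_1,\dots,Y_n$ and put $M=\lceil n^2/\delta\rceil$. Call two parameters equivalent if they agree on all the inequalities
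$$K_\theta(Y_k,Y_j)>\tau K_\theta(Y_k,Y_l),\qquad j,k,l\le n,\quad \tau\in\{1/M,2/M,\dots,1\}.$$
By Sauer's lemma there are at most $(n^3M+1)^v\le e^{CvL}$ classes. For any $B$ and $k$, equivalent parameters have a common index maximizing $K_\theta(Y_k,Y_l)$ over $l\in B\setminus\{k\}$. After division by the maximum, their kernel values differ by at most $1/M$. So their values of $\hat\eta_{ki}$ differ by at most $2n/M$, and their values of $F_\theta(B)$ by at most $2$.

Apply (\ref{single}), conditionally on the $Y$'s, to one member of each class, for both $B$ and $B^c$. Then condition on $|B|=N$. Outside an event of probability $4(n+1)e^{CvL-t}$, every $\theta$ has a number $\mu'\ge0$ with
\begin{equation}\label{both}
|F_\theta-\mu'|\vee|F'_\theta-\mu'|\le\sqrt{u\mu'}+u+2.
\end{equation}
For $t\ge L$, (\ref{ghost}) and (\ref{both}) imply $\mu'\le C(NR_N(\theta)+u)$, and then
\begin{equation}\label{unif}
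|F_\theta-NR_N(\theta)|\le C\Big(\sqrt{uNR_N(\theta)}+u\Big).
\end{equation}
We finish with the usual symmetrization argument. If (\ref{unif}) fails for some $\theta$, choose such a $\theta$ using the first sample only. With conditional probability at least $1/2$ it satisfies (\ref{ghost}), and then (\ref{both}) fails. So (\ref{unif}) holds for all $\theta$ outside an event of probability $8(n+1)e^{CvL-t}$.

Finally,
$$N(\hat I_\theta-\bar I)=-(F_\theta-W)+(F^0-W^0),\qquad W=\sum_k\log\frac{\eta_{kX_k}\vee\delta}{\eta_{kX_k}},$$
where $F^0$ and $W^0$ are the same statistics with $Y$ replaced by a constant. We have $W\ge0$ and $\E e^W\le(1+(m+1)\delta)^N\le C$, and likewise for $W^0$. Since $\E(\sqrt{\hat\eta^0_{1i}}-\sqrt{p_i})^2\le1/(N-1)$, the risk that belongs to $F^0$ is at most $CL/N$ by (\ref{elem}). So (\ref{unif}), applied to constant $Y$, gives $|F^0|\le Cu$. Replacing $t$ by $t+CvL$ completes the proof.
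\end{proof}

\medskip
We now select the smoothing parameter. Let $\hat\theta$ be any statistic with
$$\hat I_{\hat\theta}\ge\sup_{\theta\in\Theta}\hat I_\theta-N^{-2}.$$
Write $\|Z\|_2=(\E Z^2)^{1/2}$ and
$$R_N^*=\inf_\theta R_N(\theta),\qquad e_N=\inf_\theta\|\hat I_\theta-I\|_2,\qquad \varepsilon_N=v(\log N)^6/N.$$
Thus $e_N$ is the error of the best deterministic parameter, chosen with knowledge of the distribution. If all $\eta_i(Y)$ are almost surely positive, then $\sigma>0$ exactly when $X$ and $Y$ are dependent. In general $\sigma$ can also vanish under dependence, for example when $X$ is uniform and is a function of $Y$. We therefore state the condition as $\sigma>0$.

\begin{theorem}\label{thm2}
Let $\{K_\theta\}$ be regular with index $v$. For every distribution of $(X,Y)$ and every $N\ge2$,
\begin{equation}\label{oracle}
\Big|\,\|\hat I_{\hat\theta}-I\|_2-e_N\Big|\le C\big(\sqrt{\varepsilon_Ne_N}+\varepsilon_N\big),\qquad C=C(d,m,b).
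\end{equation}
For a fixed family and a fixed distribution with $\sigma>0$,
\begin{equation}\label{ratio}
\frac{\E(\hat I_{\hat\theta}-I)^2}{\inf_\theta\E(\hat I_\theta-I)^2}=1+O\big(N^{-1/4}(\log N)^3\big),
\end{equation}
and the following statements are equivalent.

(i) $\sqrt N(\hat I_{\hat\theta}-I)\to N(0,\sigma^2)$ in distribution.

(ii) $\sqrt N(\hat I_{\theta_N}-I)\to N(0,\sigma^2)$ in distribution for some sequence $\theta_N$, deterministic or depending on the data.

(iii) $\sqrt NR_N^*\to0$.
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the smallest $\varepsilon\ge N^{-2}$ for which (\ref{expansion}) holds. By Theorem \ref{thm1}, $\|\mathcal E\|_2\le C\varepsilon_N$. For $R\ge R_N^*$ we have
$$-R+\sqrt{\mathcal ER}\le-R_N^*+\sqrt{\mathcal ER_N^*}+\mathcal E/4.$$
This bounds every $\hat I_\theta$ from above. Letting $R_N(\theta)$ decrease to $R_N^*$ bounds their supremum from below. Hence
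\begin{equation}\label{max}
|\hat I_{\hat\theta}-\bar I+R_N^*|\le\sqrt{\mathcal ER_N^*}+2\mathcal E.
\end{equation}
Put
$$s_\theta=\|\bar I-I-R_N(\theta)\|_2=\big(\sigma^2/N+R_N(\theta)^2\big)^{1/2},\qquad s_*=\inf_\theta s_\theta.$$
By (\ref{expansion}), $\|\hat I_\theta-I\|_2$ differs from $s_\theta$ by at most $C(\sqrt{\varepsilon_Ns_\theta}+\varepsilon_N)$. So the square roots of these two numbers differ by at most $C\sqrt{\varepsilon_N}$, and taking infima gives $|\sqrt{e_N}-\sqrt{s_*}|\le C\sqrt{\varepsilon_N}$. By (\ref{max}), the same bound holds with $\|\hat I_{\hat\theta}-I\|_2$ in place of $e_N$. This proves (\ref{oracle}). It also proves (\ref{ratio}), because $s_*\ge\sigma/\sqrt N$.

Since $\sqrt N\mathcal E\to0$ in probability, (iii) implies (i) by (\ref{max}) and the central limit theorem for $\bar I$. Clearly (i) implies (ii). Finally, (\ref{expansion}) gives $\hat I_{\theta_N}\le\bar I-R_N^*/2+2\mathcal E$ for any $\theta_N$. If $\sqrt NR_N^*$ stays away from zero along a subsequence, then $\PP(\hat I_{\theta_N}\le I)$ has lower limit greater than $1/2$ along it. This contradicts (ii).
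\end{proof}

\medskip
When (iii) holds, many bandwidths have the optimal mean squared error to first order. The next theorem shows that the rule also minimizes the loss $R_N$, by which these bandwidths differ. For the rest of this section we use the Student kernel
\begin{equation}\label{student}
K_h(y,z)=(1+|y-z|^2/h^2)^{-\gamma},\qquad 0<h\le\infty,
\end{equation}
with fixed $\gamma>d/2$. Constants may now depend on $\gamma$ and on the distribution.

\begin{theorem}\label{thm3}
Let the kernel be (\ref{student}). If $Y$ has a density and $0<I<H(X)$, then almost surely
$$\frac{R_N(\hat h)}{R_N^*}\to1\qquad\text{and}\qquad\frac{\bar I-\hat I_{\hat h}}{R_N^*}\to1.$$
\end{theorem}
\begin{proof}
By Theorem \ref{thm1} with $t=2\log N$ and the Borel--Cantelli lemma, $\mathcal E=O(\varepsilon_N)$ almost surely. In view of (\ref{expansion}) and (\ref{max}), it is enough to show that $R_N^*/\varepsilon_N\to\infty$. Put $\Delta=2\sqrt{R_N(h)}+\delta$. By (\ref{elem}), $\|\hat\eta_{1i}-\eta_{1i}\|_2\le\Delta$ for each $i$.

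Since $I>0$, some $\eta_i(Y)$ is not constant. Let $S=(N-1)^{-1}\sum_{j\ge2}K_h(Y_1,Y_j)$, so that $S\le1$. By the symmetry of the kernel and the bound $K_h\ge\min(1,h^{2\gamma})K_1$,
\begin{equation}\label{lowbias}
\Delta\ge\E\big[\eta_{1i}S(\eta_{1i}-\hat\eta_{1i})\big]=\tfrac12\E\big[K_h(Y_1,Y_2)(\eta_{1i}-\eta_{2i})^2\big]\ge c\min(1,h^{2\gamma}).
\end{equation}

Since $I<H(X)$, the function $\zeta=\eta_i(1-\eta_i)$ is not almost surely zero for some $i$. Conditioning on the $Y$'s gives $\Delta^2\ge(N-1)\E w_{12}^2\zeta(Y_2)$. By Lebesgue's differentiation theorem there are $C_0\ge1$ and a set of $y$ of positive $P_Y$-measure on which
$$P_Y(B(y,r))\le C_0r^d\quad(r>0),\qquad \int_{B(y,r)}\zeta\,dP_Y\ge r^d/C_0\quad(r\le1).$$
Fix $Y_1=y$ in this set and $h\le1$. Let $r=\max\{h,(2C_0N)^{-1/d}\}$, and let $k_r$ be the value of the kernel at distance $r$. At a distance $r'\ge r$ the kernel is at most $(2r^2/r'^2)^\gamma k_r$. Summing over dyadic shells gives
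$$\E\min\{K_h(y,Y),2^\gamma k_r\}\le Cr^dk_r.$$
With probability at least $1/2$, no $K_h(y,Y_l)$ with $l\ge3$ exceeds $2^\gamma k_r$. Indeed, this is automatic if $r=h$, and otherwise $NP_Y(B(y,r))\le1/2$. By Markov's inequality, $\sum_{l\ge3}K_h(y,Y_l)\le CNr^dk_r$ with probability at least $1/4$. On this event $w_{12}\ge c/(Nr^d)$ whenever $Y_2\in B(y,r)$. Consequently
\begin{equation}\label{lowvar}
\Delta^2\ge c\min\{1,(Nh^d)^{-1}\},\qquad h\le1.
\end{equation}
The bounds (\ref{lowbias}) and (\ref{lowvar}) give $R_N^*\ge cN^{-4\gamma/(4\gamma+d)}$ for large $N$, as required.
\end{proof}

\medskip
We turn to independent $X$ and $Y$. Then $\bar I=0$, and the estimator lives on a scale that (\ref{expansion}) does not resolve. Define
\begin{align*}
\pi_h(y,z)&=K_h(y,z)/\E K_h(y,Y),\\
M_h(y,z)&=\pi_h(y,z)+\pi_h(z,y)-\E[\pi_h(Y,y)\pi_h(Y,z)]-1,
\end{align*}
and let $\|\cdot\|$ be the norm of $L^2(P_Y\times P_Y)$. Let $\mathcal J_1,\dots,\mathcal J_m$ be the double Wiener--It\^o integrals with respect to independent Gaussian white noises $W_1,\dots,W_m$ with control measure $P_Y$, so that $\mathcal J_r(f\otimes f)=W_r(f)^2-\E f(Y)^2$. Let $Z$ be the continuous version of the process
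$$Z(h)=\sum_{r=1}^m\mathcal J_r(M_h)-m\big(\|\pi_h\|^2-1\big),\qquad 0<h\le\infty.$$
Note that $Z(\infty)=0$ and that the law of $Z$ does not involve the $p_i$.

\begin{theorem}\label{thm4}
Let the kernel be (\ref{student}). Suppose that $X$ and $Y$ are independent, and that $Y$ is bounded and has a density. Then
$$2N\hat I_{\hat h}\to\sup_{0<h\le\infty}Z(h)$$
in distribution. The limit is almost surely finite, and it is positive with positive probability.
\end{theorem}
\begin{proof}
Let $\chi(x,x')=\ind(x=x')/p_x-1$ and $\chi_{jl}=\chi(X_j,X_l)$. This is the kernel of the projection onto the $m$-dimensional space of centered functions of $X$. Thus
$$\E\chi(x,X)=0,\qquad \E\chi(x,X)\chi(X,x')=\chi(x,x'),\qquad \E\chi_{12}^2=m.$$
For symmetric $M$ put $U_N(M)=N^{-1}\sum_{j\ne l}M(Y_j,Y_l)\chi_{jl}$. Then $\E U_N(M)^2\le2m\|M\|^2$, and $\sum_r\mathcal J_r(M)$ obeys the same bound. Let
$$Z_N(h)=U_N(M_h)-m(\|\pi_h\|^2-1),\qquad h_N=N^{-1/(80\gamma)}.$$
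We first show that
\begin{equation}\label{quad}
\sup_{h\ge h_N}|2N\hat I_h-Z_N(h)|\to0\quad\text{in probability}.
\end{equation}

Fix $h\ge h_N$. Since $Y$ is bounded, $\pi_h$ and $Nw_{kj}$ are at most $\Gamma=CN^{1/40}$ on its support. Call a variable negligible if each of its $L^r$ norms is $O(N^{-1/4})$, uniformly in such $h$. We have $\hat\eta_{kX_k}/p_{X_k}=1+u_k$, where $u_k=\sum_jw_{kj}\chi_{kj}$. By Hoeffding's inequality, each $L^r$ norm of $u_k$ is $O(\sqrt{\Gamma/N})$. Also
$$\log(q_{kX_k}/p_{X_k})=u_k-u_k^2/2+O(L|u_k|^3+\delta).$$
Hence $2\sum_k\log(q_{kX_k}/p_{X_k})$ differs negligibly from
$$2\sum_{k,j}w_{kj}\chi_{kj}-\sum_{k,j,l}w_{kj}w_{kl}\chi_{kj}\chi_{kl}-\sum_{k,j}w_{kj}^2\chi_{kj}^2,$$
where the indices in each sum are distinct.

Replace $\chi_{kj}\chi_{kl}$ by $\chi_{jl}$, and $\chi_{kj}^2$ by $m$. The first difference is centered in each of its three labels, and the second is centered and involves two labels. So, given the $Y$'s, both errors have mean zero and variance at most $C\Gamma^4/N$. For sums of functions of at most three independent labels, every $L^r$ norm is bounded by a constant times the $L^2$ norm, by hypercontractivity \cite[Chapter 10]{OD}. Both errors are therefore negligible. We are left with
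$$\sum_{j\ne l}c_{jl}\chi_{jl}-m\sum_{k\ne j}w_{kj}^2,\qquad c_{jl}=w_{jl}+w_{lj}-\sum_{k\ne j,l}w_{kj}w_{kl}.$$
Now $|Nw_{kj}-\pi_h(Y_k,Y_j)|\le\Gamma\,|1-N^{-1}\sum_{l\ne k}\pi_h(Y_k,Y_l)|$. By Hoeffding's inequality for means and for $U$-statistics, both
$$Nc_{jl}-M_h(Y_j,Y_l)-1\qquad\text{and}\qquad\sum_{k\ne j}w_{kj}^2-\|\pi_h\|^2$$
are $O(\Gamma^3N^{-1/2})$ in every $L^r$. By the orthogonality of the $\chi_{jl}$, $j<l$, and hypercontractivity again, our expression differs negligibly from $U_N(M_h+1)-m\|\pi_h\|^2$. Subtracting the case $h=\infty$ shows that $2N\hat I_h-Z_N(h)$ is negligible. This difference is Lipschitz in $h^{-2}\in[0,h_N^{-2}]$, with a constant polynomial in $N$. A grid of polynomial size and Markov's inequality with large $r$ prove (\ref{quad}).

On each interval $[h_0,\infty]$ with $h_0>0$, the process $Z_N$ converges weakly to $Z$ in the uniform norm. The finite-dimensional distributions converge by the limit theorem for degenerate $U$-statistics \cite{DM}. Tightness follows from Kolmogorov's criterion, because $M_h$ is Lipschitz in $h^{-2}$ there.

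Next we exclude small $h$. The integral operator with kernel $\pi_h$ is a mixture of $P_Y$-averages over centered balls. It is dominated by the centered maximal operator, which is bounded on $L^2(P_Y)$ \cite[Theorem 2.19]{Mattila}. Since $|h\,\partial_h\log\pi_h|\le2\gamma$, it follows that
$$\|M_h\|+\|h\,\partial_hM_h\|\le C\|\pi_h\|,$$
and that $\|\pi_h\|$ varies by a bounded factor on each interval $[2^{-j-1},2^{-j}]$. Integrating the derivative, we see that the supremum of $U_N(M_h)^2$ over this interval has mean at most $C\|\pi_{2^{-j}}\|^2$. At almost every $y$, both $h^{-d}\E K_h(y,Y)$ and $h^{-d}\E K_h(y,Y)^2$ converge to positive multiples of the density as $h\to0$. Fatou's lemma then gives $\|\pi_h\|^2\ge ch^{-d}$ for small $h$. By Markov's inequality, summed over the dyadic intervals,
$$\PP\Big(\sup_{h\le h_0}Z_N(h)\ge-1\Big)\le Ch_0^d$$
for small $h_0$ and all $N$. The same bound holds for $Z$, so $\sup_hZ(h)$ is finite.

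For $h<h_N$ we use (\ref{lowvar}), whose proof needed only $I<H(X)$. It shows that $NR_N(h)$ exceeds a fixed positive power of $N$. By Theorem \ref{thm1}, with probability tending to one, $\hat I_h<0=\hat I_\infty$ for all such $h$. Letting $N\to\infty$ and then $h_0\to0$ proves the convergence.

Finally, let $f(Y)$ be the centered first coordinate of $Y$. Expanding the kernel as $h\to\infty$ gives
$$\E[M_h(Y_1,Y_2)f(Y_1)f(Y_2)]=4\gamma h^{-2}|\E Yf(Y)|^2+O(h^{-4}).$$
So $M_h$ has a positive eigenvalue for large finite $h$, and the law of $Z(h)$ is then unbounded above.
\end{proof}

\medskip
An unbounded $Y$ with a density can first be replaced by $Y/(1+|Y|)$. This leaves $I$ unchanged, and Theorem \ref{thm4} applies to the transformed sample. We have not tried to optimize the powers of $\log N$, and the constant in Theorem \ref{thm1} grows exponentially with $d$.

\section{Examples}

In this section we relate the results to the setting of \cite{BDS}. The discussion is analytic, and no simulations are reported.

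First consider the floor in (\ref{est}). Take the kernel (\ref{student}) with $h\ge N^{-a}$ for some $a>0$, and suppose that $\E|Y|^\epsilon<\infty$ for some $\epsilon>0$, as is the case for power tails. With probability tending to one, every label occurs at least twice and $\max_k|Y_k|\le N^{1/\epsilon}$. On this event $\hat\eta_{kX_k}\ge cN^{-1-2\gamma(a+1/\epsilon)}$ for all $k$ and $h$. If $b>3+2\gamma(a+1/\epsilon)$, the floor therefore changes the estimator of \cite{BDS} by $o_P(N^{-2})$, uniformly in $h$. In particular, whenever the original estimator satisfies (\ref{clt}) with $\sigma>0$ for some such bandwidth sequence, so does $\hat I_{\hat h}$.

By Theorem \ref{thm2}, the central limit theorem for the selected estimator follows from a risk bound at a single parameter, which the statistician need not know. We use this to remove the tail thresholds $7/3$, $6$ and $15$. Consider the normal kernels with location-dependent bandwidth
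\begin{equation}\label{local}
K_{A,\lambda}(y,z)=\exp\Big\{-\frac{|A(y-z)|^2}{1+\lambda|Ay|^2}\Big\},\qquad A\in\R^{d\times d},\quad \lambda\ge0.
\end{equation}
This family is regular with index $d(d+1)+1$, since the inequality in the definition is affine in $(A^\intercal A,\lambda A^\intercal A)$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

\begin{theorem}\label{thm5}
Let $X$ and $Y$ be dependent, and conditionally independent given $A_0Y$ for some unknown $d_0\times d$ matrix $A_0$ with $d_0\le\min(3,d)$. Suppose that, given $X=i$, the vector $A_0Y$ has a twice continuously differentiable density $f_i$ with
$$c\langle x\rangle^{-\alpha_i}\le f_i(x)\le C\langle x\rangle^{-\alpha_i},\qquad |\nabla^2f_i(x)|\le C\langle x\rangle^{-\alpha_i-2},$$
where $\alpha_i>d_0$. Then, for the family (\ref{local}), $\sqrt N(\hat I_{\hat\theta}-I)\to N(0,\sigma^2)$ in distribution.
\end{theorem}
\begin{proof}
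All $\eta_i$ are positive, so $\sigma>0$. Let $h=N^{-1/(4+d_0)}$. Take $\lambda=h^2$ and $A=A_0/h$, completed by zero rows. In the variable $x=A_0y$, the kernel is $\exp\{-|x-x'|^2/(h\langle x\rangle)^2\}$. Choose $C_1$ so that $\PP(\langle A_0Y\rangle>N^{C_1})\le1/N$, and condition on $A_0Y_1=x$ with $\langle x\rangle\le N^{C_1}$.

Let $S_i=\sum_{j\ge2}K_{A,\lambda}(Y_1,Y_j)\ind(X_j=i)$ and $f=\sum_ip_if_i$. Expand $f_i$ to second order on $|x'-x|\le\langle x\rangle/2$. The complement contributes less than any negative power of $N$. Hence
$$\E S_i=\omega(x)\eta_{1i}\{1+O(h^2)\},\qquad \omega(x)=(N-1)(\sqrt\pi h\langle x\rangle)^{d_0}f(x).$$
Since $\var S_i\le\E S_i$, we have $\E(\sqrt{S_i}-\sqrt{\E S_i})^2\le1$. The vector $(\sqrt{\hat\eta_{1i}})_i$ is the normalization of $(\sqrt{S_i/\omega(x)})_i$ to unit length, and normalization at most doubles the distance to a unit vector. Thus
$$\E\sum_i\big(\sqrt{\hat\eta_{1i}}-\sqrt{\eta_{1i}}\big)^2\le C\{h^4+1/\omega(x)\}.$$
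Integrating against $f$ and using (\ref{elem}), we obtain
$$R_N^*\le C\log N\Big(h^4+\frac{\log N}{Nh^{d_0}}\Big)\le CN^{-4/7}(\log N)^2.$$
So condition (iii) of Theorem \ref{thm2} holds.
\end{proof}

\medskip
The condition $\alpha_i>d_0$ says only that the densities are integrable. Theorem \ref{thm5} covers the five Student mixtures simulated in \cite{BDS}. It also covers Cauchy mixtures in dimensions one to three, and any of these after arbitrary independent noise coordinates are added and an unknown invertible linear map is applied. For the Pareto mixture of \cite{BDS}, whose densities are discontinuous and whose bandwidth was reduced by hand, Theorems \ref{thm2} and \ref{thm3} apply directly.

\begin{thebibliography}{99}

\bibitem{Azadkia} Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

\bibitem{BDS} Beknazaryan, A., Dang, X. and Sang, H. (2018). On mutual information estimation for mixed-pair random variables. arXiv:1812.10741.

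\bibitem{BS} Berrett, T. B. and Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. \emph{Ann. Statist.} \textbf{51}. arXiv:1904.09347.

\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem{CL} Conn, D. and Li, G. (2017). An oracle property of the Nadaraya--Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200.

\bibitem{DM} Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} \textbf{11}, 739--745.

\bibitem{Gao} Gao, W., Kannan, S., Oh, S. and Viswanath, P. (2017). Estimating mutual information for discrete-continuous mixtures. arXiv:1709.06212.

\bibitem{NCA} Goldberger, J., Roweis, S., Hinton, G. and Salakhutdinov, R. (2004). Neighbourhood components analysis. \emph{Adv. Neural Inf. Process. Syst.} \textbf{17}.

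\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem{Hall} Hall, P. (1987). On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.} \textbf{15}, 1491--1519.

\bibitem{HM} Hall, P. and Morton, S. C. (1993). On the estimation of entropy. \emph{Ann. Inst. Statist. Math.} \textbf{45}, 69--88.

\bibitem{HJWW} Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} \textbf{48}. arXiv:1711.02141.

\bibitem{HaM} H\"ardle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. \emph{Ann. Statist.} \textbf{13}, 1465--1481.

\bibitem{Mattila} Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem{Maurer} Maurer, A. (2017). A Bernstein-type inequality for functions of bounded interaction. arXiv:1701.06191.

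\bibitem{Moon} Moon, K. R., Sricharan, K. and Hero, A. O. (2017). Ensemble estimation of generalized mutual information with applications to genomics. arXiv:1701.08083.

\bibitem{Nair} Nair, C., Prabhakar, B. and Shah, D. (2006). On entropy for mixtures of discrete and continuous variables. arXiv:cs/0607075.

\bibitem{OD} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem{Ross} Ross, B. C. (2014). Mutual information between discrete and continuous data sets. \emph{PLoS ONE} \textbf{9}, e87357.

\bibitem{Stone77} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} \textbf{5}, 595--620.

\bibitem{Stone84} Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} \textbf{12}, 1285--1297.

\bibitem{ZXT} Zeng, X., Xia, Y. and Tong, H. (2018). Jackknife approach to the estimation of mutual information. \emph{Proc. Natl. Acad. Sci. USA} \textbf{115}, 9956--9961.

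\end{thebibliography}

\end{document}
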